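# Sequential Resource Allocation without Payments: The Optimal Exploitability Is T/log²T When Valuations Can Fluctuate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential resource allocation, mechanism design without money, exploitability, Nash social welfare.

## Summary

A supplier divides limited resources among strategic agents over $T$ intervals. Zeng et al. (2025) measure incentives by *full exploitability*: the most that an agent who knows the entire input can gain by misreporting throughout the horizon. They leave open how this quantity must grow with $T$ if Nash social welfare (NSW) is to stay high. We study fixed markets with bounded demands, valuations in a bounded positive range, and budgets proportional to $T$. For randomized mechanisms that keep a fixed fraction $\alpha<1/e$ of the hindsight NSW on stationary inputs, the optimal worst-case rate is $T/\log^2T$, provided valuations may fluctuate over time. The upper bound also holds when valuations are fixed.

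## Contribution(s)

1. We construct a randomized, prior-free mechanism with full exploitability $O(T/\log^2T)$. On stationary inputs it asymptotically obtains any prescribed fraction below $1/e$ of the hindsight NSW.
   **Context:** Zeng et al. (2025) bound full exploitability by $T\epsilon$, given an $\epsilon$-incentive compatible one-shot mechanism that satisfies an additional correction condition. Their welfare bound covers one resource.
2. For every $\alpha>0$ we give a market in which a fraction $\alpha$ of the hindsight NSW requires full exploitability $\Omega(T/\log^2T)$, once valuations may fluctuate by any fixed relative amount.
   **Context:** Bayesian notions of incentive compatibility permit gains as small as $\widetilde O(\sqrt T)$ in related models.

## Abstract

We determine how full exploitability scales with the horizon $T$ in payment-free sequential allocation with time-varying valuations. The numbers of agents and resources are fixed, demands are bounded, valuations lie in a bounded positive range, and budgets grow linearly in $T$. We give a randomized mechanism under which no agent gains more than $O(T/\log^2T)$ in expectation by misreporting valuations and demands, even if it knows all future requests. The mechanism uses no prior. On stationary inputs it asymptotically achieves any prescribed fraction below $1/e$ of the hindsight Nash social welfare. Conversely, for every positive fraction there is a market in which achieving that fraction forces exploitability $\Omega(T/\log^2T)$. The lower bound needs valuations that can fluctuate by an arbitrarily small fixed relative amount. For exactly constant valuations the upper bound still holds, and its tightness remains open.

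## 1 Introduction

A supplier who cannot charge money can still learn what agents value, by making them give up one thing to get another. In a one-shot problem all the options are available together. The Partial Allocation (PA) mechanism of Cole et al. (2013) uses this to be truthful while keeping a $1/e$ fraction of the optimal NSW, for homogeneous utilities of degree one.

In a sequential problem the options appear at different times. The supplier must turn down a request today on account of requests that may never arrive. An agent who knows the future can profit from the supplier's mistakes.

Zeng et al. (2025) formalize this profit as full exploitability, and they ask whether its dependence on the horizon can be improved. A gain linear in $T$ means that lying pays a fixed amount per interval however long the system runs. We show that the gain per interval can be made to vanish on every input, and we find how fast it can vanish.

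### Main Contributions

All statements concern a fixed market as defined in Section 2.

- We give a randomized mechanism with full exploitability $O(T/\log^2T)$ (Theorem 1). On stationary inputs it comes arbitrarily close to the $1/e$ guarantee of PA (Theorem 2). Valuations and demands are both private and may change arbitrarily.
- We prove that a mechanism with exploitability $o(T/\log^2T)$ must essentially ignore valuations. This holds for agents who request one resource at a time and whose valuations have room to fluctuate (Theorem 3).
- We deduce a matching lower bound (Theorem 4). Its welfare requirement concerns only an input with fixed valuations and i.i.d. demands. Small fluctuations enter only through the incentive constraints.

### 1.1 Related Work

The closest work is Zeng et al. (2025). We adopt their utility model, their notion of full exploitability, and their plan of building a sequential mechanism from a one-shot one. Hassanzadeh et al. (2023) study the problem with truthful agents. Salamat et al. (2026) characterize incentive compatible rules for sequentially allocating one resource under private demands. Aleksandrov & Walsh (2019) show that exact strategy-proofness against agents who know the future severely restricts online fair division. Theorem 3 is a robust statement of this kind. Fikioris et al. (2021) bound the gain from misreporting in dynamic max-min fairness by a constant factor, which still allows linear additive gains.

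A second line of work obtains nearly first-best welfare under Bayesian incentive constraints (Jackson & Sonnenschein, 2007; Gorokh et al., 2021; Yin et al., 2022; Blanchard & Jaillet, 2024). Those incentive guarantees assume stochastic types and truthful opponents. Ours holds for all types and all reports of the other agents, at a constant-factor cost in welfare.

We borrow several ideas.

- The discount ratio in our one-shot mechanism is that of Cole et al. (2013).
- Making a lie cost the square of its effect is a form of strong truthfulness (Fiat et al., 2013).
- Drucker (2013) and Qiao & Valiant (2019) show that, at a random time scale, the past average of any bounded sequence predicts its future average with squared error $\Theta(1/\log T)$. We need the smaller error that arises when the scales are averaged before squaring.
- The lower bound uses the dyadic factorization of the triangular all-ones matrix. It is familiar from triangular truncation (Kwapień & Pełczyński, 1970) and private counting (Dwork et al., 2010).

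## 2 Problem Formulation – Sequential Resource Allocation

A *market* consists of $N$ agents, $M$ divisible resources, a number $\underline v\in(0,1)$, and rates $b_1,\dots,b_M>0$. The market stays fixed as $T$ grows, and asymptotic notation may depend on it. Resource $m$ has budget $B_m=Tb_m$.

In interval $t$, agent $i$ privately holds a demand $x^{[t]}_{i,m}\in[0,1]$ and a valuation $v^{[t]}_{i,m}\in[\underline v,1]$ for each resource. Its utility from an allocation $\boldsymbol a$ is

$$\boldsymbol u_i(\boldsymbol a,\boldsymbol v,\boldsymbol x)=\sum_{t=1}^T\sum_{m=1}^M v^{[t]}_{i,m}\min\{a^{[t]}_{i,m},x^{[t]}_{i,m}\}.$$

A *sequential mechanism* $\boldsymbol f$ chooses $a^{[t]}$, possibly at random, from the reports of intervals $1,\dots,t$. It never exceeds a reported demand or a budget. Zeng et al. (2025) consider *fixed valuations*, which do not depend on $t$ and are reported once. Our mechanism handles that case by reusing the report.

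### 2.1 Mechanism Design Objectives

**Definition 1 (Full Exploitability)** *We write*

$$\mathbf{expl}(\boldsymbol f)=\sup\ \Big\{\mathbb E\,\boldsymbol u_i\big(\boldsymbol f((\boldsymbol v_i',\boldsymbol v_{-i}),(\boldsymbol x_i',\boldsymbol x_{-i})),\boldsymbol v,\boldsymbol x\big)-\mathbb E\,\boldsymbol u_i\big(\boldsymbol f(\boldsymbol v,\boldsymbol x),\boldsymbol v,\boldsymbol x\big)\Big\}.$$

*The supremum is over all agents $i$, inputs $(\boldsymbol v,\boldsymbol x)$ and misreported sequences $(\boldsymbol v_i',\boldsymbol x_i')$. The expectations are over the mechanism's coins only.*

Let $\mathrm{GM}$ denote the geometric mean of $N$ numbers. We normalize NSW as $\mathrm{GM}(\boldsymbol u_1,\dots,\boldsymbol u_N)$. Let $\mathbf{OPT}$ be its maximum over feasible allocations chosen in hindsight.

**Definition 2 (Competitiveness)** *A family of mechanisms, one for each $T$, is $\alpha$-competitive on a random input if truthful reports give $\mathbb E\,\mathbf{NSW}\ge\alpha\,\mathbb E\,\mathbf{OPT}-o(T)$.*

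We call an input *stationary* if a distribution $\mathcal D$ is first drawn from some prior, and the profiles $(v^{[t]},x^{[t]})$ are then i.i.d. from $\mathcal D$. Any correlation across agents and resources is allowed. This covers i.i.d. valuations. It also covers random fixed valuations with i.i.d. demands.

### 2.2 One-shot Allocation

Our building block is a smoothed version of PA. Fix $\delta\in(0,1/5)$. For an integer $n\ge4$ define

$$c(\phi)=\int_0^\phi\Big(\frac{z}{1-z}\Big)^{1/n}dz\quad(0\le\phi\le1),\qquad \psi(v,\theta)=\frac{v^n}{v^n+\theta^n}.$$

The function $c$ is continuous and strictly convex. By dominated convergence we can choose $n$ so that

$$N\sup_\phi|c(\phi)-\phi|\le\delta\min_m b_m.\tag{1}$$

The mechanism takes the reports from a finite set of intervals $s$, together with positive weights $\mu_s$ that sum to one. An agent is *active* if it has a positive demand in one of these intervals. For service probabilities $\phi_{j,m,s}\in[0,1]$, put

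$$U_j(\phi)=\sum_{s,m}\mu_sv^{[s]}_{j,m}x^{[s]}_{j,m}\phi_{j,m,s},\qquad C_{j,m}(\phi)=\sum_s\mu_sx^{[s]}_{j,m}\,c(\phi_{j,m,s}).$$

The mechanism solves the convex program

$$\max_\phi\sum_{j\text{ active}}\log U_j(\phi)\quad\text{s.t.}\quad\sum_jC_{j,m}(\phi)\le(1-3\delta)b_m\quad\forall m.\tag{2}$$

Let $U_j^*$ be the optimal utilities. Let $p\in\mathbb R^M_+$ be the vector of Lagrange multipliers of least norm, which exists by Slater's condition. For an active agent $i$, define

$$\theta_{i,m}=p_mU_i^*,\qquad \lambda_i=\frac{\prod_{j\ne i}U_j^*}{\max_\phi\prod_{j\ne i}U_j(\phi)}.$$

The products run over active agents, and the maximum is over the feasible set of (2) with agent $i$ removed. For an inactive agent, set $\lambda_i=\theta_{i,m}=0$. The output is the *policy*

$$\pi_{i,m}(v)=\lambda_i\,\psi(v,\theta_{i,m}),\tag{3}$$

the probability with which a request of valuation $v$ is served in full. A policy can be applied to requests that were not in the input.

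**Example 1** *Let $N=M$, $b_m=1/M$ and $\underline v=1/(4M)$. Each agent independently draws a uniformly random favorite resource. Throughout the horizon it values the favorite at $1/2$ and every other resource at $1/(2M)$. In each interval, each agent independently requests one unit of a uniformly random resource. A good allocation saves each resource for the agents who favor it. We will see that a mechanism that ignores valuations is at best $4/M$-competitive.*

**Why is sublinear exploitability non-trivial?** Intuitively, a mechanism that learns from the last $h$ intervals is vulnerable to an agent whose preferences switch about every $h$ intervals. That agent can announce each switch early and gain on the order of $h$ each time. Any single learning speed invites such a strategy, so we use many speeds at once.

## 3 Algorithm for Sequential Allocation

Let $K=\lfloor\frac12\log_2T\rfloor$ and $\Lambda=2^K$. For $k=1,\dots,K$, define past windows, future windows and weights by

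$$P_k(t,s)=\frac{\mathbf 1[t-2^k<s\le t]}{2^k},\qquad F_k(t,s)=\frac{\mathbf 1[t<s\le t+2^k]}{2^k},\qquad w_k=\frac{(K+1-k)^2}{Z},$$

where $Z=\sum_{j\le K}j^2\ge K^3/3$. Set $P=\sum_kw_kP_k$ and $F=\sum_kw_kF_k$.

After each interval we run the one-shot mechanism on the past, weighted by $P$. We then apply its policy to the future, with the mirror-image weights $F$.

**Algorithm 1** Mirrored-Window Allocation (`MWA`)

**for** interval $s=1,\dots,T$ **do**

1. Receive the reports $v^{[s]},x^{[s]}$.
2. Select each pair $(i,m)$ independently with probability
$$q^{[s]}_{i,m}=\sum_{\Lambda\le t<s}F(t,s)\,\pi^{[t]}_{i,m}(v^{[s]}_{i,m}).$$
3. In a fixed order, serve each selected request in full if the remaining budget allows it.
4. If $s\ge\Lambda$, compute the policy $\pi^{[s]}$ from (2) and (3), with weights $P(s,\cdot)$.

**end for**

Since $\sum_tF(t,s)\le1$, each $q^{[s]}_{i,m}$ is a probability. It depends on the reports but not on earlier coins.

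If each policy could be applied to the past requests from which it was computed, truthful reporting would be optimal. Moreover, a lie would cost at least a constant times the square of its effect. We show that applying the policies to the future changes the gain from a lie by about $1/\log T$ times its effect. Balancing these two terms gives $1/\log^2T$ per interval.

**Remark 1** *The lottery is needed in our construction because demands are private. If a fraction $q$ of each request were served deterministically, an agent could compensate by inflating its demand.*

## 4 Theoretical Guarantees

All proofs are in the supplementary material.

**Theorem 1 (Full Exploitability)** *There is an absolute constant $C$ such that, for every market, every $\delta\in(0,1/5)$ and all sufficiently large $T$,*

$$\mathbf{expl}(\mathtt{MWA})\le C\,M\,n\,\underline v^{-4n}\,\frac{T}{\log^2T},$$

*where $n$ is chosen as in (1) and does not depend on $T$.*

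The theorem makes no distributional assumption. Agents may be idle for arbitrary periods, and the other agents may report anything.

**Theorem 2 (Nash Social Welfare)** *In every market, `MWA` is $\frac{1-5\delta}{e}$-competitive on every stationary input. The $o(T)$ term is uniform over such inputs.*

The next result applies to every sequential mechanism, including randomized ones that know the input distribution.

**Theorem 3 (Rigidity)** *Let $T\ge2$ and $\eta\in(0,1/2]$. Fix an agent $i$, the reports of the other agents, and a demand sequence in which $i$ requests at most one resource per interval. Let $A_t(z)$ be the expected amount that $i$ receives in interval $t$ when it reports the valuation sequence $z$.*

*Given two sequences $z^0,z^1$, let $\mathcal V$ consist of all sequences $(\zeta_tz^{[t]})_{t\le T}$, with $z$ on the segment from $z^0$ to $z^1$ and $\zeta\in[1-\eta,1+\eta]^T$. Suppose that all their entries lie in $[\underline v,1]$, and that no true sequence in $\mathcal V$ gains more than $R$ by reporting another one in $\mathcal V$. Then*

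$$\sum_{t=1}^T|A_t(z^0)-A_t(z^1)|\le\frac{1050}{(\eta\underline v)^2}\;T\left(\frac{R\,\lceil\log_2T\rceil^2}{T}\right)^{1/6}.$$

If $R=o(T/\log^2T)$, changing the report from $z^0$ to $z^1$ therefore moves only $o(T)$ units. With a single resource, the condition on demands always holds.

**Theorem 4 (Lower Bound)** *Let $\alpha\in(0,1]$, $\eta\in(0,1/2]$ and $M\ge8/\alpha$. Consider a family of mechanisms that is $\alpha$-competitive on the input of Example 1.*

*(a) Its full exploitability is $\Omega(T/\log^2T)$. This remains true, with a constant depending on $M$ and $\eta$, if demands are reported truthfully and the true and reported valuations each stay within a factor $1\pm\eta$ of some fixed vector.*

*(b) If only fixed valuations are admitted, its full exploitability is still nonzero for all large $T$.*

Fix $0<\alpha<1/e$, and consider the least exploitability of a family that is $\alpha$-competitive on all stationary inputs. By Theorems 1 and 2 it is $O(T/\log^2T)$ in every market. By Theorem 4(a), when valuations may fluctuate, it is $\Theta(T/\log^2T)$ in the market of Example 1 with $M\ge8/\alpha$.

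## 5 Conclusion & Future Work

A constant fraction of the hindsight NSW on stationary inputs is compatible with a per-interval gain from lying that vanishes on all inputs. When valuations can fluctuate, the best general rate is $1/\log^2T$.

Two questions remain. First, for exactly fixed valuations we prove the upper bound and rule out zero exploitability, but we do not determine the rate. Second, our results concern the dependence on $T$. The constant in Theorem 1, and the horizon at which the guarantees take effect, are far too large for direct use. It would be valuable to reduce them.

# Supplementary Materials

## 6 Notation

Matrices have rows $t\in\{\Lambda,\dots,T\}$ and columns $s\in\{1,\dots,T\}$. Every row of $P$ then sums to one.

| Symbol | Meaning |
|---|---|
| $\langle G,E\rangle$ | $\sum_{t,s}G(t,s)E(t,s)$, or the usual inner product of vectors |
| $G\circ E$, $E^{\circ2}$ | entrywise product and entrywise square |
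| $\tau$ | $T/K^2$ |
| $H_k$ | $\sum_{j\le k}(F_j-P_j)$ |
| $\nu_k$ | $w_k-w_{k+1}$, with $w_{K+1}=0$ |

Summation by parts gives $F-P=\sum_k\nu_kH_k$. Also $\sum_k\nu_k=w_1\le3/K$.

## 7 Preliminaries – Past and Future Averages

**Lemma 1** *Every $H_k$ has operator norm at most $4\pi$. Hence $\|F-P\|\le12\pi/K$.*

*Proof.* These matrices are submatrices of convolution operators on $\ell^2(\mathbb Z)$, so it suffices to bound the Fourier symbols. Let $h=2^j$ and $0<|\omega|\le\pi$. The symbol of $F_j-P_j$ has modulus

$$\Big|\frac{1-e^{-\mathrm ih\omega}}h\sum_{l=1}^he^{\mathrm il\omega}\Big|=\frac{2\sin^2(h\omega/2)}{h|\sin(\omega/2)|}\le\frac\pi2\min\Big\{h|\omega|,\frac4{h|\omega|}\Big\}.$$

As $h$ ranges over powers of two, these minima sum to at most $4+4$. ■

The next lemma bounds the difference between future and past averages using only the past entries of a matrix. This matters because one-shot truthfulness controls only those entries.

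**Lemma 2** *If $E$ has entries in $[-1,1]$ and rank at most $r$, then*

$$|\langle F-P,E\rangle|\le C_r\Big(\sqrt{\tau\langle P,E^{\circ2}\rangle}+\tau\Big),$$

*where $C_r$ depends only on $r$.*

*Proof.* Put $Q_k=\langle F_k+P_k,E^{\circ2}\rangle$ and $Q=\sum_kw_kQ_k=\langle F+P,E^{\circ2}\rangle$.

Fix $k<K$. Partition the rows into at most $T/2^k$ intervals $J$ of length at most $2^k$. Let $J^+$ be the set of columns $s$ with $t-2^k<s\le t+2^k$ for some $t\in J$. In the rows $J$, the matrix $H_k$ vanishes outside $J^+$. On $J\times J^+$, every entry of $F_{k+1}+P_{k+1}$ equals $2^{-k-1}$.

The nuclear norm of a matrix of rank at most $r$ is at most $\sqrt r$ times its Frobenius norm. Lemma 1 and Cauchy–Schwarz therefore give

$$|\langle H_k,E\rangle|\le4\pi\sqrt r\sum_J\|E_{J\times J^+}\|_{\rm Frob}\le4\pi\sqrt{2rTQ_{k+1}}.$$

With $j=K-k\ge1$, we have $\nu_k^2/w_{k+1}=(2j+1)^2/(j^2Z)\le9/Z$. Thus

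$$\sum_{k<K}\nu_k\sqrt{Q_{k+1}}\le\sqrt{9K/Z}\,\sqrt Q\le\frac{\sqrt{27Q}}K.$$

For $k=K$, each row of $H_K$ has absolute sum at most $2K$, and $\nu_K\le3/K^3$. This term contributes at most $6\tau$. Altogether,

$$|\langle F-P,E\rangle|\le100\sqrt{r\tau Q}+6\tau.\tag{4}$$

It remains to bound $Q$ by the past entries. Apply (4) to $E^{\circ2}$, which has rank at most $r^2$ and is entrywise at most $|E|$. We obtain

$$Q=2\langle P,E^{\circ2}\rangle+\langle F-P,E^{\circ2}\rangle\le2\langle P,E^{\circ2}\rangle+100r\sqrt{\tau Q}+6\tau.$$

Since $100r\sqrt{\tau Q}\le Q/2+5000r^2\tau$, it follows that $Q\le4\langle P,E^{\circ2}\rangle+(10^4r^2+12)\tau$. Substitute this into (4). ■

Call $G$ a *policy matrix* if $G(t,s)=\lambda_t\,\beta_s\,\psi(v_s,\theta_t)$ for some $\lambda_t,\beta_s\in[0,1]$, $v_s\in[\underline v,1]$ and $\theta_t\ge0$.

**Lemma 3** *Let $G,G'$ be policy matrices, and let $E=G'-G$. Then*

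$$|\langle F-P,G\rangle|\le12\pi\,\underline v^{-n}\,T/K,\tag{5}$$

$$|\langle F-P,E\rangle|\le C_4\,\underline v^{-2n}\Big(\sqrt{\tau\langle P,E^{\circ2}\rangle}+\tau\Big).\tag{6}$$

*Proof.* Define

$$d(t,s)=\frac{v_s^n+\theta_t^n}{1+\theta_t^n}=1-\frac{1-v_s^n}{1+\theta_t^n}\in[\underline v^n,1].$$

This matrix has rank at most two. Call a matrix *elementary* if it is the outer product of two vectors with entries in $[0,1]$. Then $G\circ d$ is elementary. By the geometric series, the entrywise reciprocal of $d$ is $\sum_{l\ge0}(1-\underline v^n)^lW_l$, with each $W_l$ elementary.

So $G$ is a nonnegative combination of elementary matrices with total weight $\underline v^{-n}$. Each elementary $W$ satisfies $|\langle F-P,W\rangle|\le\|F-P\|\,T$. This proves (5).

Define $d'$ and $W_l'$ from $G'$ in the same way. The matrix

$$\tilde E=E\circ d\circ d'=(G'\circ d')\circ d-(G\circ d)\circ d'$$

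has rank at most four, and

$$E=\sum_{l,l'\ge0}(1-\underline v^n)^{l+l'}\;\tilde E\circ W_l\circ W'_{l'}.$$

Each matrix in this sum has rank at most four and is entrywise bounded in absolute value by $|E|\le1$. Applying Lemma 2 to each one proves (6). ■

## 8 Preliminaries – One-Shot Allocation

Fix an input to (2), with optimal solution $\phi^*$. Write $C_j^*=(C_{j,m}(\phi^*))_m$.

We first consider a single request. For $v>0$ and $\theta\ge0$, the function $\ell(\phi)=v\phi-\theta c(\phi)$ has the unique maximizer $\bar\phi=\psi(v,\theta)$ on $[0,1]$, and

$$\ell(\bar\phi)-\ell(\phi)\ge\frac vn(\phi-\bar\phi)^2.\tag{7}$$

For $\theta=0$ this is immediate. For $\theta>0$ we have $c'(\bar\phi)=v/\theta$, so the left side equals $v\int_{\bar\phi}^\phi(c'(z)/c'(\bar\phi)-1)\,dz$. The derivative of $\log c'$ is at least $4/n$. Since $n\ge4$, the integrand has the sign of $z-\bar\phi$ and absolute value at least $1-e^{-4|z-\bar\phi|/n}\ge2|z-\bar\phi|/n$. Integrating gives (7).

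**Lemma 4** *Let $i$ be an active agent.*

*(a) $\phi^*_{i,m,s}=\psi(v^{[s]}_{i,m},\theta_{i,m})$ whenever $x^{[s]}_{i,m}>0$.*

*(b) Let $\phi$ be service probabilities for the other agents, and let $C_i'\in\mathbb R_+^M$ satisfy $C_i'+\sum_{j\ne i}C_j(\phi)\le(1-3\delta)b$. Then, summing over active agents,*

$$\sum_{j\ne i}\log\frac{U_j(\phi)}{U_j^*}\le\langle p,C_i^*-C_i'\rangle.$$

*(c) $1/e\le\lambda_i\le1$.*

*Proof.* The Lagrangian separates across agents, so $\phi_j^*$ maximizes $\log U_j-\langle p,C_j\rangle$. Move from $\phi_j^*$ toward any $\phi_j$, use convexity of $C_j$, and let the step size tend to zero. This gives

$$\frac{U_j(\phi)-U_j^*}{U_j^*}\le\langle p,C_j(\phi)-C_j^*\rangle.\tag{8}$$

Thus $\phi^*_j$ maximizes $U_j-U_j^*\langle p,C_j\rangle$. This objective separates across requests, which proves (a).

For (b), sum (8) over $j\ne i$ and use $\log z\le z-1$. Then apply complementary slackness, $\langle p,\sum_jC_j^*\rangle=\langle p,(1-3\delta)b\rangle$.

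For (c), the bound $\lambda_i\le1$ holds by definition. Taking $j=i$ and $\phi_i=0$ in (8) gives $\langle p,C_i^*\rangle\le1$. Part (b) with $C_i'=0$ now gives $\log(1/\lambda_i)\le1$. ■

Now let agent $i$ misreport. We drop the index $i$ and use primes for its reports and the resulting outputs. Define

$$g_{m,s}=v_m^{[s]}x_m^{[s]}\,\psi(v_m^{[s]},\theta_m),\qquad g'_{m,s}=v_m^{[s]}\min\{x_m^{[s]},x_m'^{[s]}\}\,\psi(v_m'^{[s]},\theta'_m).$$

Under the policy, the lie changes the agent's true expected utility from request $(m,s)$ by $E_{m,s}=\lambda'g'_{m,s}-\lambda g_{m,s}$.

**Lemma 5 (Quadratic Cost of Lying)**

$$\sum_{m,s}\mu_sE_{m,s}\le-\frac1{40n}\sum_{m,s}\mu_sE_{m,s}^2.$$

*Proof.* Put $U=\sum\mu_sg_{m,s}$ and $U'=\sum\mu_sg'_{m,s}$. If $\lambda'U'=0$, then every $E_{m,s}$ lies in $[-1,0]$, and the claim follows. Otherwise the agent is active under both reports, and $U=U_i^*$ by Lemma 4(a). Define

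$$\rho=U'/U,\qquad \Delta=\log\frac{\lambda U}{\lambda'U'},\qquad S=\sum_{m,s}\mu_s(g_{m,s}-g'_{m,s})^2.$$

Consider one request. Write $\phi=\psi(v,\theta)$, $\phi'=\psi(v',\theta')$ and $y=\min\{x,x'\}$. Let $\ell$ be defined by the true $v$ and $\theta$. Then

$$\begin{aligned}
[g-\theta xc(\phi)]-[g'-\theta x'c(\phi')]&\ge(x-y)\big(\ell(\phi)-\ell(0)\big)+y\big(\ell(\phi)-\ell(\phi')\big)\\
&\ge\frac vn\big[(x-y)\phi^2+y(\phi-\phi')^2\big]\ \ge\ \frac{(g-g')^2}n.
\end{aligned}$$

The first step uses $x'\ge y$, and the second uses (7). The third is Cauchy–Schwarz applied to $g-g'=v[(x-y)\phi+y(\phi-\phi')]$, together with $vx\le1$.

Let $C_i'$ be the agent's contribution to the constraints in (2) under the lie. Summing over requests with weights $\mu_s$, and using $\theta_m=p_mU$, gives

$$U-U'-U\langle p,C_i^*-C_i'\rangle\ge S/n.$$

The ratios $\lambda$ and $\lambda'$ have the same denominator. Lemma 4(b) therefore gives $\log(\lambda'/\lambda)\le1-\rho-S/(nU)$. Equivalently,

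$$\Delta\ge(\rho-1-\log\rho)+\frac S{nU}.\tag{9}$$

The agent's loss is $-\sum\mu_sE_{m,s}=\lambda U(1-e^{-\Delta})$. There are two cases.

*Case $\Delta\ge1$.* The loss is at least $\lambda U/2$, while $\sum\mu_sE_{m,s}^2\le\lambda U+\lambda'U'\le2\lambda U$.

*Case $\Delta<1$.* We have $e^z-1-z\ge\min\{z^2/4,1\}$ for all real $z$. Hence (9) yields $|\log\rho|\le2\sqrt\Delta$ and $S\le nU\Delta$. Since $\lambda,\lambda'\le1$,

$$|\lambda'-\lambda|\le|\log(\lambda'/\lambda)|=|\Delta+\log\rho|\le3\sqrt\Delta.$$

Writing $E=\lambda'(g'-g)+(\lambda'-\lambda)g$ and using $g^2\le g$, we get

$$\sum\mu_sE_{m,s}^2\le2S+18U\Delta\le7nU\Delta.$$

By Lemma 4(c), the loss is at least $U\Delta/(2e)$. The claim follows because $14e<40$. ■

## 9 Proof of Theorems

### 9.1 Proof of Theorem 1

**The budgets almost never bind.** Fix any reports and a resource $m$. The expected total size of the selected requests is $\sum_i\langle F,G_i\rangle$, where

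$$G_i(t,s)=x^{[s]}_{i,m}\,\pi^{[t]}_{i,m}(v^{[s]}_{i,m})$$

is a policy matrix. Lemma 4(a), the constraint in (2), and (1) give $\sum_i\langle P,G_i\rangle\le(1-2\delta)Tb_m$. By (5), the expected total is at most $(1-\delta)Tb_m$ for all large $T$.

The at most $NT$ selections are independent. By Hoeffding's inequality, their total exceeds $B_m$ with probability at most $\exp(-2\delta^2b_m^2T/N)$. So, uniformly over reports, ignoring the budget check changes each expected utility by $o(1)$.

**The gain from a lie.** Fix an agent, an input and a misreport. Let $E_m(t,s)$ be the quantity $E_{m,s}$ of Section 8 for the policies computed at time $t$, evaluated at every $s\in\{1,\dots,T\}$. Then $E_m$ is a difference of two policy matrices. Up to $o(1)$, the gain from the lie is

$$\sum_m\langle F,E_m\rangle=\sum_m\langle P,E_m\rangle+\sum_m\langle F-P,E_m\rangle.$$

Put $D_m=\langle P,E_m^{\circ2}\rangle$. Apply Lemma 5 to each row of the first sum, and apply (6) to the second sum. The gain is at most

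$$\sum_m\Big[-\frac{D_m}{40n}+C_4\underline v^{-2n}\big(\sqrt{\tau D_m}+\tau\big)\Big]+o(1)\le M\big(10nC_4^2\underline v^{-4n}+C_4\underline v^{-2n}\big)\tau+o(1).$$

Since $\tau=O(T/\log^2T)$, the theorem follows. ■

### 9.2 Proof of Theorem 2

Condition on $\mathcal D$. All estimates below are uniform in $\mathcal D$. We use the facts that $\mathrm{GM}$ is concave, superadditive, and uniformly continuous on bounded sets.

Let $\boldsymbol a^*$ be a hindsight optimum that never exceeds the demands. Put $\bar u_i=\mathbb E\,\boldsymbol u_i(\boldsymbol a^*,\boldsymbol v,\boldsymbol x)/T$. Concavity gives $\mathbb E\,\mathbf{OPT}\le T\,\mathrm{GM}(\bar u)$. For a one-interval profile $\omega=(v,x)$, define

$$\phi^\circ_{i,m}(\omega)=\frac{1-5\delta}T\sum_t\mathbb E\Big[\frac{a^{*[t]}_{i,m}}{x^{[t]}_{i,m}}\ \Big|\ (v^{[t]},x^{[t]})=\omega\Big],\qquad\text{with }0/0=0.$$

In the program at time $t\ge\Lambda$, consider the candidate solution $\phi_{i,m,s}=\phi^\circ_{i,m}(v^{[s]},x^{[s]})$. Its utility $U_i(\phi)$ has mean $(1-5\delta)\bar u_i$. By (1), the mean of $\sum_iC_{i,m}(\phi)$ is at most $(1-4\delta)b_m$.

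Each of these quantities is a weighted average of bounded i.i.d. variables. Its variance is $O(1/K)$, because $\sum_sP(t,s)^2\le\max_sP(t,s)\le w_1$. By Chebyshev's inequality, with probability $1-o(1)$ the candidate is feasible and its utilities are within $o(1)$ of their means.

Let $V_i^{[t]}=\lambda_iU_i^*$ for the program at time $t$, with $V_i^{[t]}=0$ for an inactive agent. Optimality in (2) and Lemma 4(c) show that $\mathrm{GM}(V^{[t]})\ge\mathrm{GM}(U(\phi))/e$ for every feasible $\phi$. If some agent is inactive, both sides vanish. Consequently,

$$\mathbb E\,\mathrm{GM}(V^{[t]})\ge\frac{1-5\delta}e\,\mathrm{GM}(\bar u)-o(1).$$

Now fix the input, and let $G_m(t,s)=v^{[s]}_{i,m}x^{[s]}_{i,m}\pi^{[t]}_{i,m}(v^{[s]}_{i,m})$. The selected requests of agent $i$ have expected value $\sum_m\langle F,G_m\rangle$. By (5), this is within $O(T/K)$ of

$$\sum_m\langle P,G_m\rangle=\sum_tV_i^{[t]}.$$

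By Hoeffding's inequality and the budget estimate in Section 9.1, the realized utility is within $o(T)$ of this sum with probability $1-o(1)$. Superadditivity and $\Lambda\le\sqrt T$ now give

$$\mathbb E\,\mathbf{NSW}\ge\sum_{t=\Lambda}^T\mathbb E\,\mathrm{GM}(V^{[t]})-o(T)\ge\frac{1-5\delta}e\,\mathbb E\,\mathbf{OPT}-o(T).\qquad■$$

### 9.3 Proof of Theorem 3

The idea is to turn independent fluctuations of the valuations into one common fluctuation, through many small steps that the mechanism cannot anticipate. A common fluctuation only rescales the agent's utility. It will follow that the agent's best utility is nearly linear in its valuations, so its allocation is nearly constant.

Let $L=\lceil\log_2T\rceil$. If $(RL^2/T)^{1/6}\ge1/2$, the claim is trivial. Otherwise, fix any $\gamma\in(0,1/2]$ with $RL^2/T\le\gamma^6$.

Let $m_t$ be the resource requested in interval $t$, chosen arbitrarily if there is none. Put $y(z)=(z^{[t]}_{m_t})_t$. An agent with true sequence $z$ who reports $z'$ has expected utility $\langle y(z),A(z')\rangle$. Define

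$$D(y)=\sup_{z'\in\mathcal V}\langle y,A(z')\rangle,\qquad y\in\mathbb R^T.$$

The function $D$ is convex, positively homogeneous, and $1$-Lipschitz in the $\ell_1$ norm. By hypothesis,

$$\langle y(z),A(z)\rangle\ge D(y(z))-R\qquad\text{for all }z\in\mathcal V.\tag{10}$$

Fix $z$ on the segment, write $y=y(z)$, and fix signs $\sigma\in\{\pm1\}^T$. For $g\in\mathbb R^T$, let $z_\sigma(g)\in\mathcal V$ be obtained by multiplying each $z^{[t]}$ by $1+\eta\sigma_t\sin g_t$. Let $Y_\sigma(g)=y(z_\sigma(g))$.

**Step 1: a family of Gaussian vectors.** Consider the dyadic subintervals $J$ of $\{1,\dots,2^L\}$ of lengths $1,2,\dots,2^{L-1}$. Let $\xi_0,\dots,\xi_T$ and $(\chi_J)_J$ be independent standard Gaussians. For $r\in[0,1]$, define

$$g^r_t=\sqrt{1-\gamma^2}\,\big(\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_t\big)+\frac\gamma{\sqrt L}\sum_{J\ni t}\chi_J.\tag{11}$$

Every coordinate has variance one. Increasing $r$ by $\epsilon$ increases every off-diagonal covariance by $(1-\gamma^2)\epsilon$. Put $\Phi(r)=\mathbb E\,D(Y_\sigma(g^r))$.

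**Step 2: changing $r$ costs little.** Write $g=g^r$. Define a second vector $h$ by formula (11), with the following replacements:

- Replace each of $\xi_0,\dots,\xi_T$ by a fresh standard Gaussian.
- If $J$ is a right child in the dyadic tree, replace $\chi_J$ by a fresh standard Gaussian.
- If $J$ is a left child with right sibling $J'$, replace $\chi_J$ by $\pm\chi_{J'}$, using the same sign for all $J$.

Then $h$ has the same law as $g$. If $s<t$, exactly one pair of siblings has $s$ in its left member and $t$ in its right member. If $s\ge t$, there is no such pair. Hence

$$\operatorname{Cov}(h_s,g_t)=\pm\frac{\gamma^2}L\,\mathbf 1[s<t].$$

In particular, $h_t$ is independent of $(g_1,\dots,g_t)$.

Let $Q=\lceil L^2/\gamma^5\rceil$. Choose $0<\kappa\le\rho$ with

$$\rho^2+\kappa^2=1,\qquad\rho\kappa=\frac{(1-\gamma^2)L}{\gamma^2Q}.$$

This is possible because the last expression is at most $\gamma^3\le1/2$. Since $\rho^2\ge1/2$, we have $\kappa^2\le2L^2/(\gamma^4Q^2)$.

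Put $g'=\rho g+\kappa h$. Its coordinates have variance one, and its off-diagonal covariances differ from those of $g$ by $\pm\rho\kappa\gamma^2/L$. So $g'$ has the law of $g^{r\pm1/Q}$, whenever $r\pm1/Q\in[0,1]$.

Because the mechanism is sequential, $A_t(z_\sigma(g))$ depends only on $g_1,\dots,g_t$. Moreover,

$$\big|\mathbb E[\sin g_t'\mid g_1,\dots,g_t]-\sin g_t\big|=\big|e^{-\kappa^2/2}\sin(\rho g_t)-\sin g_t\big|\le\kappa^2\big(\tfrac12+|g_t|\big).$$

The right side has mean at most $2\kappa^2$. Using the definition of $D$, then this estimate, and then (10), we obtain

$$\begin{aligned}
\Phi(r\pm1/Q)&\ge\mathbb E\langle Y_\sigma(g'),A(z_\sigma(g))\rangle\\
&\ge\mathbb E\langle Y_\sigma(g),A(z_\sigma(g))\rangle-2\kappa^2T\ \ge\ \Phi(r)-R-2\kappa^2T.
\end{aligned}$$

Both signs are available. Summing over $Q$ steps in each direction gives

$$|\Phi(1)-\Phi(0)|\le QR+\frac{4L^2T}{\gamma^4Q}\le6\gamma T.$$

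**Step 3: $D$ is nearly affine.** Write $\xi=(\xi_1,\dots,\xi_T)$. Both $\mathbb E|g_t^0-\xi_t|$ and $\mathbb E|g_t^1-\xi_0|$ are at most $2\gamma$. By the Lipschitz property,

$$\big|\mathbb E\,D(Y_\sigma(\xi_0\mathbf 1))-\mathbb E\,D(Y_\sigma(\xi))\big|\le10\gamma T.$$

The law of $Y_\sigma(\xi)$ does not depend on $\sigma$. For $\sigma=\mathbf 1$, homogeneity gives

$$\mathbb E\,D(Y_{\mathbf 1}(\xi_0\mathbf 1))=\mathbb E[1+\eta\sin\xi_0]\,D(y)=D(y).$$

Therefore, for every $\sigma$,

$$\mathbb E\,D\big(y+\eta\sin(\xi_0)\,\sigma\circ y\big)\le D(y)+20\gamma T.$$

The function $u\mapsto D(y+u)+D(y-u)$ is even and convex, so it is nondecreasing along rays from the origin. Also, $\sin\xi_0$ is symmetric and

$$\mathbb E|\sin\xi_0|\ge\mathbb E\sin^2\xi_0=(1-e^{-2})/2>2/5.$$

Jensen's inequality now gives

$$D(y+u)+D(y-u)\le2D(y)+40\gamma T\tag{12}$$

for every $u=\frac{2\eta}5\,\sigma\circ y$. Put $\beta=\eta\underline v/5$. By convexity, (12) holds whenever $\|u\|_\infty\le2\beta$.

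**Step 4: the allocation is nearly constant.** Let $z',z''$ lie on the segment, and apply (12) at their midpoint $z$. Write $y(z')=y+d$ and $y(z'')=y-d$, and suppose that $\|d\|_\infty\le\beta$. Take $u=\beta\operatorname{sign}(A(z')-A(z''))$. By (10),

$$D(y+d+u)\ge D(y+d)-R+\langle u,A(z')\rangle,$$

$$D(y-d-u)\ge D(y-d)-R-\langle u,A(z'')\rangle.$$

Add these inequalities. Bound the left side by (12), and use $D(y+d)+D(y-d)\ge2D(y)$ on the right. Since $R\le\gamma T$, we get

$$\beta\,\|A(z')-A(z'')\|_1\le42\gamma T.$$

The segment from $z^0$ to $z^1$ splits into $\lceil1/(2\beta)\rceil\le1/\beta$ pieces of this kind. Hence

$$\|A(z^0)-A(z^1)\|_1\le\frac{42\gamma T}{\beta^2}=\frac{1050\,\gamma T}{(\eta\underline v)^2}.$$

Letting $\gamma$ decrease to $(RL^2/T)^{1/6}$ completes the proof. ■

### 9.4 Proof of Theorem 4

**The hindsight optimum.** Let $k_i$ be the number of agents whose favorite is the same as that of $i$, including $i$. Then $\mathbb E\,k_i\le2$. Let $X_i$ be the number of intervals in which $i$ requests its favorite, so that $X_i/T\to1/M$ in probability.

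It is feasible to give each agent $\min\{X_i,T/M\}/k_i$ units of its favorite. The AM–GM and Jensen inequalities give $\mathbb E\,\mathrm{GM}(1/k_1,\dots,1/k_N)\ge1/2$. Therefore

$$\mathbb E\,\mathbf{OPT}\ge\frac T{4M}-o(T).$$

**Mechanisms that nearly ignore valuations.** Fix an agent $i$, all demands, and the favorites of the other agents. Let $A^m$ and $y^m$ be the vectors $A$ and $y$ of Section 9.3 when the favorite of $i$ is $m$. Suppose that

$$\|A^m-A^{m'}\|_1\le\epsilon T\tag{13}$$

for all $m,m'$ and all such choices.

Let $\bar A$ and $\bar y$ be the averages over $m$. Every entry of $\bar y$ is at most $1/M$. The favorite of $i$ is uniform and independent of what we fixed, so the conditional expected utility of $i$ is

$$\frac1M\sum_m\langle y^m,A^m\rangle\le\langle\bar y,\bar A\rangle+\epsilon T\le\frac{\|\bar A\|_1}M+\epsilon T.$$

The mean of $\|\bar A\|_1$ is the expected total allocation to $i$. These totals sum to at most $\sum_mB_m=T$. By AM–GM and $N=M$,

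$$\mathbb E\,\mathbf{NSW}\le T/M^2+\epsilon T.$$

Since $\alpha/(4M)\ge2/M^2$, an $\alpha$-competitive family can satisfy (13) only with $\epsilon\ge1/M^2-o(1)$.

**Part (a).** Let $R$ be the exploitability over the restricted sequences in the statement. Take $z^0,z^1$ to be the constant valuation sequences for two favorites. Every sequence in $\mathcal V$ has entries in $[1/(4M),3/4]$ and stays within a factor $1\pm\eta$ of a fixed vector. Theorem 3 thus gives (13) with

$$\epsilon=1050\,(4M/\eta)^2\big(R\lceil\log_2T\rceil^2/T\big)^{1/6}.$$

It follows that $R=\Omega(T/\log^2T)$.

**Part (b).** Suppose that the exploitability over fixed valuations is zero. We show by induction on $t$ that $A_t^m$ does not depend on $m$.

Set the demands of agent $i$ after interval $t$ to zero. This leaves the first $t$ allocations unchanged. By induction, the expected allocations before $t$ do not depend on the reported favorite. If $A_t^m<A_t^{m'}$, an agent with favorite $m$ would gain by reporting $m'$, a contradiction.

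Hence (13) holds with $\epsilon=0$, which is impossible for large $T$. ■
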